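# Every Pruning Threshold for Incremental Automatic Relevance Determination Fails on Some Three-Path Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental automatic relevance determination (IARD) selects the number of multipath components by comparing a per-component statistic with a threshold $\kappa$. Shutin and Schneckenburger proposed to remove estimation artifacts by raising $\kappa$ to about $\log N$, where $N$ is the number of samples. We determine how far such an adjustment can help in the worst case. We consider delay estimation with a flat OFDM spectrum, $N$ above an absolute constant, and white noise of known variance. The algorithm starts from the empty model, and its update loops are run to stationary points. For every $\kappa\ge1$ and every signal-to-noise ratio (SNR) above $C(N,\epsilon)\kappa$, we construct a channel with three closely spaced paths on which, with probability at least $1-\epsilon$, IARD cannot stop with fewer than four components. The result holds for independent and for correlated weights, although exhaustive least squares finds the correct order. For fixed $N$ and $\epsilon$ the range of thresholds is optimal up to the constant, since a threshold above the received energy rejects every component.

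**Index Terms:** Super-resolution, model order selection, sparse Bayesian learning, lower bounds.

## I. Introduction

The specular paths of a wireless channel carry information about the geometry of the environment. An estimator of these paths must also decide how many there are, and a spurious path suggests a reflector that does not exist.

Sparse Bayesian learning [2], [3] makes this decision during parameter estimation. Its variational forms [4], [5] keep a component when a statistic $\rho_l$ exceeds a threshold $\kappa$. Shutin and Schneckenburger [1] attributed the artifacts seen at $\kappa=1$ to the maximization of $\rho_l$ over the delay. From a Gumbel law they obtained $\kappa\approx\log(N/\epsilon)$ for a false alarm probability $\epsilon$. Their analysis assumes independent weights (assumption A1) and fixes the other components. For correlated weights (assumption A2) they relied on simulations.

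Later work refined the threshold. For a continuous search it becomes $\log N+\frac12\log\log N+O(1)$ [6], [7], and [8] extends the calculation to arrays and diffuse multipath. The derivation in [8] assumes, on empirical grounds, that the estimator resolves all true paths. The pruning condition for non-Gaussian models is studied in [9]. A fixed penalty is also known to leave some probability of overestimation at high SNR [10]. In these analyses artifacts come from noise, so a larger threshold makes them rarer.

Greedy methods without pruning have long been known to choose wrong atoms for close sinusoids [11]. IARD, however, moves its components and deletes those that become redundant. The convergence results for continuous fitting in [12], [13] are local and concern separated paths. They do not tell us whether IARD repairs its early choices.

We show that it need not, whatever the threshold. Our channel has a weak path between two strong ones. The first two components capture the strong paths. The third approaches from outside and is stopped next to one of them. A fourth is then accepted, and the estimate never returns to three components. For $N$ above an absolute constant and update loops run to stationary points, it follows that a threshold which gives the right order on all three-path channels of a given SNR would have to be of the order of that SNR. We know of no earlier lower bound of this kind.

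Annihilating polynomials and curves of equal moments are standard tools for near-colliding sources [14], [15]. The penalized form of the evidence is taken from [16]. Our contribution is the channel and the analysis of the entire run.

Throughout, $j=\sqrt{-1}$ and $(\cdot)^H$ is the Hermitian transpose. The projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$, and $F[x_1,\dots,x_m]$ is a divided difference. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$.

## II. Signal model

### A. Multipath channel model

We use the OFDM signal of [1] with $N$ subcarriers of equal magnitude. In the frequency domain,

$$y=y_0+\xi,\qquad \xi\sim\mathrm{CN}(0,I),\qquad s(x)=N^{-1/2}\big(e^{jx(2n-N+1)/N}\big)_{n=0}^{N-1}. \tag{1}$$

Here $y_0$ is a linear combination of vectors $s(x)$, and $\mathrm{SNR}=\|y_0\|^2$. The normalized delay $x=-\pi\tau/T_s$ is taken modulo $\pi N$ and has a uniform prior. A unimodular factor of $s(x)$ has been absorbed in the weights. The properties of the algorithm used below do not depend on this convention.

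### B. Incremental variational inference of model parameters

A *state* consists of $k$ delays $x_l$, weights $w_l$ and prior variances $\gamma_l$. Let $S$ have columns $s(x_l)$, let $\Gamma=\mathrm{diag}(\gamma_l)$, and put

$$r=y-Sw,\qquad R=\|r\|,\qquad g(x)=s(x)^Hr .$$

Define

$$Q=R^2+\sum_l\frac{|w_l|^2}{\gamma_l},\qquad 
D=\begin{cases}\sum_l\log(1+\gamma_l)&\text{(A1)}\\ \log\det(I+S\Gamma S^H)&\text{(A2)}\end{cases} \tag{2}$$

and $J=Q+D+k(\kappa-1-\log\kappa)$. The algorithm of [1] uses two kinds of steps.

*Test step.* Put $\varsigma_l=1$ under A1. Under A2 put $\varsigma_l^{-1}=s(x_l)^H\big(I+\sum_{i\ne l}\gamma_is(x_i)s(x_i)^H\big)^{-1}s(x_l)$. In both cases $\varsigma_l^{-1}$ is at most $1$, and at least the squared distance from $s(x_l)$ to the span of the other columns. Minimizing over $w_l$ (A1) or over all weights (A2) gives

$$Q=Q_{-l}-\rho_l\frac{\gamma_l}{\gamma_l+\varsigma_l},\qquad D=D_{-l}+\log(1+\gamma_l/\varsigma_l). \tag{3}$$

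Here $\rho_l$ is the statistic of [1], and the index $-l$ refers to the state without component $l$. The step sets $\gamma_l=(\rho_l-1)\varsigma_l$ if $\rho_l>\kappa$ and removes the component otherwise. It then updates the weights. By (3), it does not increase $J$, and it increases $Q$ by at most $\kappa$.

*Delay step.* The delay $x_l$ is replaced by a global minimizer of $\mathbb E\|y-Sw\|^2$, with the variational distribution of the weights held fixed. Under A1 this minimizes $R$. Under A2 it is an EM step, so again $J$ does not increase. The expectation is at most $R^2+k$ before the step, so $Q$ increases by at most $k$.

A *run* starts from the empty model. It proposes a component at a maximizer of $|g|$, which is how we read the incoherent initialization of [1], and applies the test step. The statistic of the proposal satisfies $\max|g|^2\le\rho\le Q$. If the proposal is rejected, the run stops. Otherwise an *update loop* applies delay and test steps cyclically, and the next proposal follows.

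We take the convergence of the loop literally: it is left at a limit point of its iterates that is stationary for $J$. At such a state

$$g(x_l)=\frac{\vartheta_l}{\bar w_l},\qquad \vartheta_l:=\frac{|w_l|^2}{\gamma_l}=\frac{\gamma_l}{\gamma_l+\varsigma_l},\qquad 2\Re\{\bar w_lg'(x_l)\}=\frac{\partial D}{\partial x_l}. \tag{4}$$

## III. Analysis of the pruning condition

Fix $t=1/10$ and $\eta=10^{-3}$. Our channel is $y_0=a\,\ell(s)$, where $a>0$ and

$$\ell(F)=(1+jt)F(-\delta)-2\eta F(0)+(1-jt)F(\delta). \tag{5}$$

**Proposition 1.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ and $R_0\ge1$. There are positive constants $C_0(N)$, $\delta_0(N,R_0)$ and $\kappa_0(N,R_0)$ such that, if*

$$\kappa\ge1,\qquad 0<\delta\le\delta_0,\qquad T:=a\delta^4=C_0(\sqrt\kappa+R_0),\qquad \|\xi\|\le R_0,$$

*then under both A1 and A2:*

*(a) No run stops with fewer than four components.*

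*(b) If $\kappa\ge\kappa_0$, every loop has a stationary limit point, and every run stops with exactly four components. None of them lies in $(-\delta,\delta)$.*

*(c) The least number of paths that fit $y$ with residual norm at most $R_0$ is three.*

To interpret this, choose $R_0$ with $\Pr(\|\xi\|>R_0)\le\epsilon$. As $\delta$ decreases, the SNR takes every value above $C(N,\epsilon)\kappa$. Hence, for any rule $\kappa=o(\mathrm{SNR})$, the worst-case probability of returning the order three tends to zero as the SNR grows. Conversely, if $\kappa\ge(\sqrt{\mathrm{SNR}}+R_0)^2$ and $\|\xi\|\le R_0$, the first proposal is rejected. The range of thresholds in (a) is therefore optimal up to a constant factor.

The rest of the paper proves Proposition 1. We fix $N\ge40$ and $R_0$, and consider an arbitrary sequence of instances with $\delta\to0$. All limits and implicit constants refer to this sequence, and we pass to subsequences freely. A claim about all states of a loop is proved by considering, in each instance, the first state that violates it.

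### A. Closely spaced components

Let $e_0,e_1,\dots$ be the Gram–Schmidt orthonormalization of $s(0),s'(0),\dots$. Put

$$\beta_n=e_n^Hs^{(n)}(0)/n!>0,\qquad \phi_n(x)=e_n^Hs(x),\qquad G_n=\phi_n^2\Big/\sum_{i\ge n}\phi_i^2 .$$

Since the frequencies in (1) are symmetric, $\phi_n$ is real and $e_n\perp s^{(n+1)}(0)$.

**Proposition 2.** *For large $N$ and $n\in\{1,3,4\}$, we have $\max\phi_n^2>0.303$, and $G_n\le1/4$ at every critical point $x\neq0$ of $G_n$.*

*Proof.* As $N\to\infty$, $\phi_n\to\sqrt{2n+1}\,\mathsf j_n$ locally uniformly in $\mathbb C$, where $\mathsf j_n$ is the spherical Bessel function. The first claim follows from

$$3\mathsf j_1(\pi)^2=3/\pi^2>0.3039,\qquad 7\mathsf j_3(3\pi/2)^2>0.40,\qquad 9\mathsf j_4(2\pi)^2>0.31 .$$

Let $z_{i,1}<z_{i,2}<\cdots$ be the positive zeros of $\mathsf j_i$. Then $\mathsf j_{i+1}/\mathsf j_i=\sum_q2x/(z_{i,q}^2-x^2)$ [17, §15.41], and $z_{i,1}$ increases with $i$. So the limit of $1/G_n$ has a positive derivative on $(0,z_{n,1})$ and a positive second derivative at $0$.

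For $i\le n$ and $x>n+\frac12$ we have $\mathsf j_i^2\le1/K$, where $K=x\sqrt{x^2-(n+1/2)^2}$ [17, §13.74]. The three zeros $z_{n,1}$ exceed $4.49$, $6.98$ and $8.18$. Beyond them, the limit of $G_n$ is at most $(2n+1)/(K-n^2)<0.23$.

After cancelling $x^{2n}$, the even functions $G_n$ converge with their derivatives on compact sets. Summation by parts gives $|\phi_i(x)|\le C_i/|x|$ for $|x|\le\pi N/2$, uniformly in $N$. These two facts transfer the second claim to large $N$. ∎

A *fit* of size $m$ is a functional $\nu(F)=\sum_{l\le m}w_lF(x_l)$. Its error is $E=\|y_0-\nu(s)\|$. Put

$$p(x)=\prod_l(x-x_l),\qquad p_l=\frac{p}{x-x_l},\qquad u_l=\nu(p_l)=w_lp'(x_l),\qquad X_l=\frac{x_l}\delta ,$$

and let $V$ be the span of $s[x_1],\dots,s[x_1,\dots,x_m]$.

Whenever we use these polynomials, at most eight delays are involved, including the true ones. We represent them in an interval of at most $7/8$ of a period. By the confluent Vandermonde determinant, the successive divided differences of $s$ at these delays are uniformly independent. Newton interpolation then gives

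$$|\nu(F)-a\ell(F)|\lesssim E\|F\|_{C^7},\qquad \mathrm{dist}(s(x),V)\asymp|p(x)| . \tag{6}$$

For a real function $H$, write $\ell(H)=(1+jt)(H(-\delta)-\eta H(0))+(1-jt)(H(\delta)-\eta H(0))$. This yields

$$|\ell(H)|\ge\frac{2t}{\sqrt{1+t^2}}|H(\pm\delta)-\eta H(0)|,\qquad \ell(xH)=-2jt\eta\delta H(0)+O(\delta|\ell(H)|). \tag{7}$$

Thus $\mathcal N(H):=|\ell(H)|+|\ell(xH)|\asymp|\ell(H)|+\delta|H(0)|$. If $F$ has bounded derivatives near $0$, then

$$\ell(HF)=F(0)\ell(H)+F'(0)\ell(xH)+O\big(\delta^2\max|H(\pm\delta)|\big), \tag{8}$$

and the last term is $O(\delta\mathcal N(H))$.

By (6), every fit satisfies $a\mathcal N(p)\lesssim E$. If all $x_l\to0$, we apply (8) to $P_V^\perp s(x)=p(x)P_V^\perp s[x_1,\dots,x_m,x]$ and obtain

$$P_V^\perp y_0=a\beta_m\ell(p)e_m+a\beta_{m+1}\ell(xp)e_{m+1}+o(a\mathcal N(p)). \tag{9}$$

Put $b=(1-\eta)^{-1/2}$. For $m=1$ and $m=2$, respectively,

$$\ell(p)=-2x_1/b^2-2jt\delta,\qquad \ell(p)=2(x_1x_2+b^2\delta^2)/b^2+2jt\delta(x_1+x_2). \tag{10}$$

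For $m=2$, the relation $\ell(p)=o(\delta^2)$ therefore forces $\{X_1,X_2\}\to\{-b,b\}$. Hence $\mathcal N(p)\gtrsim\delta^3$ for every two-path fit, and $E\gtrsim T/\delta\to\infty$. This proves Proposition 1(c).

For $m=3$, suppose that $\mathcal N(p)\lesssim\delta^4$. Then $p=O(\delta^3)$ at $0$ and $\pm\delta$, so all $X_l$ are bounded. By (7), $\delta^{-3}p(\delta X)$ tends to a member of the family

$$q_c(X)=X^3-X-c(X^2-b^2),\qquad c\in\mathbb R .$$

The roots of $q_c$ differ from $\pm b$ and solve $f(X)=c$, where $f(X)=(X^3-X)/(X^2-b^2)$. Put $c_*=\min_{X>b}f(X)$. Then $1<c_*\le f(1.02)<1.046$.

For $c>0$ there is one simple root in $(-b,-1)$. The other real roots lie in $(0,1)$, where $f<1$, or in $(b,\infty)$. Since $f$ is odd, a $q_c$ with three real roots is of one of two types:

- $|c|<1$, and two roots lie in $[-1,1]$.
- $|c|\ge c_*$, and no root lies in $[-1,1]$. Here a double root requires $|c|=c_*$.

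The true delays correspond to $c=0$. We will show that IARD reaches the second type.

### B. A barrier around the weak path

Put $B_m=2t\eta\beta_m/\sqrt{1+t^2}$, and take $C_0=4\sqrt N/B_4$. A sequence of fits of size $m\in\{2,3,4\}$ is *admissible* if

$$|x_l|\ge\delta\ \text{ for all } l,\qquad E\le(0.9+o(1))B_ma\delta^m .$$

Write $\Lambda=\prod_l|X_l|\ge1$ and $\tau_\pm=p(\pm\delta)/(\eta p(0))$.

**Proposition 3.** *Admissible fits satisfy $\Lambda\lesssim1/\delta$ and $|\tau_\pm-1|\le0.9+o(1)$, with $\tau_\pm\to1$ if $\Lambda\to\infty$. Their delays are distinct and satisfy $|X_l|-1\gtrsim1$. On each side of the origin some $X_l$ is bounded. Moreover,*

$$|u_l|\gtrsim\frac{a\delta^m}{|x_l|}+\frac{a\delta|p(0)|}{x_l^2}. \tag{11}$$

*Proof.* From $\mathcal N(p)\lesssim\delta^m$ and (7) we get $\Lambda\lesssim1/\delta$ and $\tau_\pm=1+O(1/\Lambda)$. If $\Lambda$ is bounded, (9) gives $a\beta_m|\ell(p)|\le E+o(a\delta^m)$, and (7) gives the bound on $\tau_\pm$.

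Now $\eta\tau_\pm=\prod_l(1\mp1/X_l)$ stays away from both $0$ and $1$. This proves the two claims on the $X_l$. In particular, no admissible fit has a delay at $\delta$. The delays are distinct, since otherwise we could merge two components and put one of weight zero at $\delta$.

Replace $w_ls(x_l)$ by its projection on the span of $s(\delta)$ and the other columns. By (6), this changes $\nu(s)$ by $O(|u_lx_l|)$. The new fit is not admissible, so $|u_lx_l|\gtrsim a\delta^m$. Finally, (6) and (7) give

$$u_l=a\eta p(0)\Psi(x_l)+O(E/|x_l|),\qquad \Psi(v)=\frac{2\delta(jtv-\delta)}{v(v^2-\delta^2)} . \tag{12}$$

Since $|\Psi(x_l)|\ge2t\delta/x_l^2$, this completes (11). ∎

**Proposition 4.** *Let $m\in\{3,4\}$. If a step is applied to an admissible state and the bound on $E$ still holds afterwards, then the new state has $m$ components and is admissible.*

*Proof.* After a removal we could put a component of weight zero at $\delta$, which is impossible. Suppose that a delay step moves $x_l$ into $(-\delta,\delta)$. The move has length $\gtrsim|x_l|$, so $|w_lx_l|\lesssim a\delta^m$ by (6). Then (11) gives $|p'(x_l)|\gtrsim1$. Another delay is $O(\delta)$, so $|x_l|\gtrsim1$ and $|w_l|\lesssim a\delta^m$. Moving the new delay on to $\delta$ changes $E$ by $O(a\delta^{m+1})$, which contradicts Proposition 3. ∎

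Proposition 3 has a second consequence. Take a state with at most three components, all with $|x_l|\ge\delta$. Padding it with zero weights at $\delta$ shows that $E\ge0.9B_4T$, so $R^2>N\kappa$. The mean of $|g|^2$ over a period is $R^2/N$. Hence:

> **(∗)** A run cannot stop at a state with at most three components that all satisfy $|x_l|\ge\delta$.

### C. Stationary states

Consider stationary states with at most four components. Let $\nu$ be the fit formed by the $m$ components whose delays tend to $0$, and suppose that all $|u_l|\to\infty$. By (4) and (6), $\gamma_l/\varsigma_l\gtrsim|u_l|^2$, so $\vartheta_l\to1$. The same equations give $P_Vr=O(1)$ and

$$g=g_0+ph,\qquad g_0=\sum_l\vartheta_lp_l/\bar u_l,\qquad h(x)=g[x_1,\dots,x_m,x].$$

Here $\|h\|_{C^7}\lesssim R$ and $h(0)=\beta_me_m^Hr+o(R)+O(1)$.

Give these $m$ delays real velocities $\dot x_l$, and put $d_{il}=(\dot x_i-\dot x_l)/(x_i-x_l)$. Differentiating $p_i(x_l)$ gives

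$$\sum_lw_l\dot x_lp_i'(x_l)=u_i\sum_{l\ne i}d_{il}-\nu(\dot p_i).$$

Also $\nu(\dot p\bar h)=-\sum_l\dot x_lu_l\bar h(x_l)$. The last equation of (4) therefore implies

$$\Re\,\nu(\dot p\bar h)=\sum_i\vartheta_i\Big(\sum_{l\ne i}d_{il}-\Re\frac{\nu(\dot p_i)}{u_i}\Big)-\frac12\dot D . \tag{13}$$

Under A1, $\dot D=0$. Under A2, expand $\det(I+\Gamma S^HS)$ in principal minors. Each minor is a product of variances, squared differences of delays, and a smooth positive function of the delays. In both cases,

$$\tfrac12\dot D=\sum_{i<l}\pi_{il}d_{il}+O(\max|\dot x_l|),\qquad 0\le\pi_{il}\le1 .$$

For the left side of (13), with $\zeta$ ranging over $\{0,\pm\delta\}$, (6) gives

$$\nu(\dot p\bar h)=a\ell(\dot p)\bar h(0)+O\big(a\delta R\max|\dot p(\zeta)|+ER\max|\dot x_l|\big). \tag{14}$$

**Proposition 5.** *Suppose that $\nu$ is admissible.*

*(a) We have $h(0)=O(\delta R+1/(a\delta^m))$. Consequently $e_i^Hr=o(R)+O(1)$ for $i\le m$.*

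*(b) If $\nu$ contains all components, then $a|\ell(p)|=o(a\delta^{m+1}\Lambda)+O(1)$. If in addition $\Lambda\to\infty$, or $m=3$ and the $X_l$ have distinct finite limits, then $R=O(1)$.*

*Proof.* If $|\dot x_l|\le\lambda|x_l|$ for all $l$, then $|\dot p_i(\zeta)|\lesssim\lambda|p(0)/x_i|$. By (6) and (11),

$$|\nu(\dot p_i)/u_i|\lesssim\lambda\Lambda . \tag{15}$$

(a) Put $\dot x_l=z_\pm x_l/\Lambda$ if $X_l$ has a finite limit of sign $\pm$, and $\dot x_l=0$ otherwise. With $L(\zeta)=\Lambda\sum_l\dot x_l/(x_l-\zeta)$, we have

$$\ell(\dot p)=\frac{\eta p(0)}{\Lambda}\Big[(1+jt)\big(\tau_-L(-\delta)-L(0)\big)+(1-jt)\big(\tau_+L(\delta)-L(0)\big)\Big].$$

We claim that in the limit the bracket is an invertible real-linear function of $(z_+,z_-)$. Otherwise, by symmetry, it vanishes for some $z_+=1\ge|z_-|$. Put $v=1/\tau_+\in[\frac12,10]$. Then $L(\delta)-L(0)=(v-1)L(0)$ and $|L(0)|\le4$. There are at most three delays on each side, so the limits satisfy

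$$\sigma:=\sum_{1<X_l<\infty}\frac1{X_l-1}\le\frac32+4|v-1| .$$

The inequality of arithmetic and geometric means now gives

$$1000v=\prod_l(1-1/X_l)^{-1}\le(1+\sigma/3)^3\le\big(\tfrac32+\tfrac43|v-1|\big)^3 .$$

This fails at $v=\frac12$ and at $v=10$, and by convexity it fails in between. The claim follows.

Bounded $z_\pm$ can thus make $\ell(\dot p)$ any number of modulus $\delta^m$. The right side of (13) is then $O(1)$ by (15), and the error in (14) is $O(a\delta^{m+1}R)$. This proves (a).

(b) Now $r=P_V^\perp y_0+O(1)$, so the first claim follows from (a) and (9).

In the two remaining cases there are velocities with $\dot x_l=O(|x_l|)$, $d_{il}=O(1)$, and $\dot p(\zeta)=p(\zeta)$ for all three $\zeta$. For three distinct finite limits, they solve a nonsingular Cauchy system. If $\Lambda\to\infty$, we use the velocities of (a) multiplied by $\Lambda$, together with a common dilation of the delays with unbounded $X_l$. In the limit, the dilation adds the same amount to all three values of $\dot p/p$. Since $\tau_\pm\to1$, the claim in (a) shows that $z_\pm$ control their two differences.

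At the points $\zeta$ we then have $\dot p_i=p_i+\dot x_ip/(x-x_i)^2$. As in (12),

$$\nu(\dot p_i)=a\eta p(0)\big(\Psi(x_i)+\dot x_i\Psi'(x_i)\big)+O(a\delta^m/|x_i|).$$

This is $O(|u_i|)$ by (11), so the right side of (13) is $O(1)$. By (6), $\nu(\dot p\bar h)$ differs by $o(R^2+R)$ from

$$a\ell(p\bar h)=(a\ell-\nu)(\bar g-\bar g_0)=R^2+O(R+1).$$

Hence $R=O(1)$. ∎

The residual levels that occur in a run are

$$R_1=2t\beta_1a\delta,\qquad R_2=2t\eta b^2\beta_3a\delta^3,\qquad R_3=2t\eta b^2c_*\beta_4a\delta^4 .$$

Since $(1+t^2)b^4c_*^2<1.11$, we have

$$0.72R_{m-1}^2<0.8\,(B_ma\delta^m)^2\qquad(m=3,4). \tag{16}$$

**Proposition 6.** *Let $k\in\{2,3,4\}$ and $R_{k-1}\to\infty$. Consider stationary states with $k$ components and $R^2\le0.7R_{k-1}^2$, which are admissible if $k\ge3$. Then all delays tend to $0$.*

*Proof.* Suppose that $x_k\to v\ne0$, and put $Z=R_{k-1}$. The other delays are $O(\delta)$, by (10) or Proposition 3. Applying (6) and (8) to $p_k=p/(x-x_k)$ gives $|w_k|\lesssim Z$. So the first $k-1$ components form a fit with error $O(Z)$.

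For $k=3$ its scaled delays tend to $\pm b$. For $k=4$ they tend to the roots of some $q_c$ with $|c|\ge c_*$. In both cases this smaller fit is admissible.

Let $n=1,3,4$ for $k=2,3,4$. By (7), (9) and (10), the vector $(y_0-\sum_{l<k}w_ls(x_l))/Z$ tends to an element of $\mathrm{span}(e_0,\dots,e_n)$ whose last coefficient $z$ satisfies $|z|\ge1$. Also $e_i^Hr=o(Z)$ for $i<n$. This follows from (4) if $k=2$, and from Proposition 5(a) otherwise. With $\omega=\lim w_k/Z$, we obtain

$$r/Z\to r_\infty=ze_n-\omega\sum_{i\ge n}\phi_i(v)e_i .$$

Here $\omega\ne0$, because $\|r_\infty\|^2\le0.7$. Since $\partial D/\partial x_k=O(1)$, (4) shows that $(\omega,v)$ is a critical point of $\|r_\infty\|^2$. Therefore $G_n'(v)=0$ and $\|r_\infty\|^2=|z|^2(1-G_n(v))$. By Proposition 2 this is at least $3/4$, a contradiction. ∎

### D. The first three components

Put $D_0=6\log a$ under A1, and $D_0=6\log(a\delta)$ under A2.

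**Proposition 7.** *The first three proposals are accepted, and the first three loops remove nothing. After the third loop, the scaled delays tend to the roots of some $q_c$ with $|c|\ge c_*$, and*

$$R\lesssim T,\qquad Q+D\le R^2+D_0+O(\log(2+T)). \tag{17}$$

*If $T\to\infty$, then $r/R_3$ tends to a unimodular multiple of $e_4$.*

*Proof.* We use the following consequence of (3) and Proposition 2. Suppose that $Z\to\infty$, $\kappa\le0.02Z^2$, and $r/Z$ tends to a unimodular multiple of $e_n$ with $n\in\{1,3,4\}$. Then the next proposal stays away from $0$, is accepted, and lowers $Q+D$ by at least $0.302Z^2$. Note also that $\kappa+\log a=o(R_2^2)$ and $R_2=o(R_1)$.

*First loop.* The first proposal gives a global minimizer of $J$ among one-component states, and the loop preserves this property. By (9) and (10), $x_1=o(\delta)$ and $r=R_1(-je_1+o(1))$. Every one-component state has $R\ge(1-o(1))R_1$.

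*Second loop.* Here $Q\le J\le0.7R_1^2$, so nothing is removed. At the end of the loop both delays tend to $0$, by Proposition 6. Projecting one component onto the other gives $|u_l|\gtrsim a\delta$. By (9), $R\asymp a\mathcal N(p)\to\infty$ and $h(0)=a\beta_2^2\ell(p)+o(R)$.

Put $Y=\max(|x_1|,|x_2|,\delta)$. By (10), $Y/\delta\lesssim1+R/(a\delta^2)=o(R^2)$. Take velocities with $\dot x_l=O(Y)$, $d_{12}=O(1)$ and $|\ell(\dot p)|\lesssim|\ell(p)|$. The right side of (13) is $O(Y/\delta)$. Since $\dot p$ is real and linear, $\max|\dot p(\zeta)|\asymp|\ell(\dot p)|$. Thus (14) gives

$$\Re\{\ell(\dot p)\overline{\ell(p)}\}=o(\mathcal N(p)^2). \tag{18}$$

Write $d=x_1-x_2$ and $\mu=(x_1+x_2)/2$. There are three cases.

1. Suppose that $d=o(Y)$ and $|\mu|\asymp Y$. Take $\dot x_l=\mu$, so that $\ell(\dot p)=4\mu^2/b^2+4jt\delta\mu$. By (10), the left side of (18) is $\asymp Y^4\asymp\mathcal N(p)^2$, a contradiction.

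2. Suppose that $x_1,x_2=o(\delta)$. Take $\dot x_1=-\dot x_2=d/2$, so that $\dot p=-d^2/2$ and $d_{12}=1$. The right side of (13) is at least $1-o(1)$. But $h(0)\sim2a\beta_2^2\delta^2$, and $\nu(\bar h)\sim2a\bar h(0)/b^2$ by (6). The left side is therefore negative, a contradiction.

3. Hence $|d|\gtrsim Y$. Take $\dot x_l=(x_l^2-b^2\delta^2)/p'(x_l)$. Then $\dot p=p-(x^2-b^2\delta^2)$, so $\ell(\dot p)=\ell(p)$. Since $\mathcal N(p)\lesssim|\ell(p)|+\delta^3$, (18) gives $\ell(p)=o(\delta^3)$.

It follows that the scaled delays tend to $\pm b$, and that $r/R_2$ tends to a unimodular multiple of $e_3$. The weights are $O(a)$, so $D=O(\log a)$.

*Third loop.* Here $Q\le J\le0.7R_2^2$. By (16) and Proposition 4, all states of the loop are admissible. At its end all delays tend to $0$, by Proposition 6.

We have $R+1\gtrsim a\mathcal N(p)\gtrsim T\Lambda$. Proposition 5(b) therefore shows that $\Lambda$ is bounded and $a|\ell(p)|=o(T)+O(1)$. So $R\lesssim T$, and the limit cubic is some $q_c$ with $|c|\ge c_*$. If $T\to\infty$, the same proposition forces a double root. Then $|c|=c_*$, and (9) gives the claim on $r$.

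It remains to bound $D$. Suppose that $d=x_1-x_2=o(\delta)$. The third delay is on the other side of the origin. Take $\dot x_1=-\dot x_2=d/2$ and $\dot x_3=0$. By (15), the right side of (13) is at least $1-o(1)$. We have $|u_l|\lesssim a\delta^2$ by (6), and $|h(x_l)|\lesssim\delta T$ by Proposition 5(a). The left side is thus $O(T^2|d|/\delta)$.

All gaps between delays are consequently $\gtrsim\delta/T^2$, and $\gamma_l\lesssim a^2T^4$. This gives (17), directly under A1 and by the expansion in minors under A2. ∎

By (∗), a fourth component is now accepted.

## IV. Persistence of the artifact

It remains to show that later steps do not repair the estimate. We may assume that $T$ either tends to infinity or is bounded.

### A. Growing thresholds

Let $T\to\infty$, so that $\kappa\asymp T^2$. The fourth loop starts with $Q+D\le0.698R_3^2+D_0+o(T^2)$.

We first bound $D$ from below for admissible states of size four with $Q\lesssim T^2$. Order the $|X_l|$ increasingly. The first two are bounded, so

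$$\Delta:=\prod_{i<l}|x_i-x_l|\lesssim\delta^6|X_3|^2|X_4|^3\lesssim\delta^6\Lambda^3 .$$

By (11), $\Delta^2\prod|w_l|=\prod|u_l|\gtrsim a^4\delta^{12}\Lambda^2$. Since $\Lambda\lesssim1/\delta$, this gives

$$\prod|w_l|\gtrsim Ta^3,\qquad \Delta\prod|w_l|\gtrsim T(a\delta)^3 .$$

Now $\gamma_l\ge|w_l|^2/Q$ and $\det S^HS\asymp\Delta^2$. Hence $D\ge D_0-O(\log T)$ under both assumptions.

Every such state of the fourth loop therefore has $Q\le0.7R_3^2$. By the choice of $C_0$ we have $\kappa+4\le0.02R_3^2$, so the next state has $Q\le0.72R_3^2$. It is admissible by (16) and Proposition 4. By induction, the whole loop is admissible and satisfies $Q\le0.7R_3^2$.

At the end of the loop all delays tend to $0$, by Proposition 6. Proposition 5(b) gives $R=O(1)$ if $\Lambda\to\infty$, and $R\lesssim\delta T+1$ otherwise. The next proposal has $\rho\le R^2+4=o(\kappa)$. So the run stops with four components, all outside $(-\delta,\delta)$.

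Finally, these four loops do have stationary limit points. Their iterates lie in compact sets. By (6) and (11), all weights but at most one are much larger than $R+1$. For a component with such a weight, the delay step maximizes a small perturbation of the real part of the signal autocorrelation. Its maximizer is therefore unique.

In a fixed instance, take a subsequential limit of two consecutive sweeps. Along the limiting steps $J$ is constant, so the test steps and the unique delay steps change nothing. Consider the state after the first update of the exceptional component, or any state if there is no exception. All other updates fix this state, and the update of the exceptional component cannot improve it. It is therefore stationary.

This proves Proposition 1(b), and Proposition 1(a) for $T\to\infty$.

### B. Bounded thresholds, assumption A1: independent components

Now let $T$ be bounded, so that $a\asymp\delta^{-4}$. Noise may cause any number of further acceptances. By (17), however, all states after the third loop satisfy

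$$Q+D\le D_0+O(1). \tag{19}$$

By (∗), it suffices to show that every such state with at most three components has all $|x_l|\ge\delta$.

Put $[x]=N\sin(x/N)$, and represent delays in $[-\pi N/2,\pi N/2]$. Let $H$ be a product of fewer than $N$ factors $[x-v]$. For $\chi=1$ or $\chi=e^{jx/N}$, according to parity, $\chi H$ is a linear combination of the entries of $s$ with bounded coefficients. Hence

$$a\ell(\chi H)=\sum_lw_l\chi(x_l)H(x_l)+O(R+1). \tag{20}$$

Put $W=|w_1w_2w_3|/a^3$. By Cauchy–Schwarz, $(1+|w|)^2\le(1+\gamma)e^{|w|^2/\gamma}$. Under A1, (19) therefore gives

$$e^{R^2/2}\prod_{l>3}(1+|w_l|)\lesssim1/W. \tag{21}$$

At the end of the third loop, $W\gtrsim1$ by (11). Fix a large constant $U$. We claim that $W\ge U^{-3}$ and $|x_1|,|x_2|,|x_3|\ge\delta$ hold for the rest of the run.

Consider a state that satisfies these conditions, with $U^{-3}/2$ allowed in place of $U^{-3}$. By (21), its first three components form a fit with error $O(1)$. This fit is admissible, and its limit cubic $q_c$ has $|c|\ge c_*$. Its weights are $\asymp a$, by (11) and $W\lesssim1$. One step changes their moduli by $O(1)$ and their delays by $O(1/a)=o(\delta)$.

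If the claim fails, there is thus a state of this kind with $W=U^{-3}+o(1)$. For the rest of the argument we let $\delta\to0$ first, and implicit constants do not depend on $U$.

Two roots of $q_c$ are bounded and the third is $O(|c|)$. So $\prod_{l\le3}|p'(x_l)|\lesssim\delta^6c^4$, while (12) gives $\prod_{l\le3}|u_l|\gtrsim a^3\delta^6|c|$. Hence $W\gtrsim|c|^{-3}$, that is, $|c|\gtrsim U$.

Let $I=\{l>3:|w_l|\,[x_l]^4\ge U^{1/10}\}$. By (21), $|I|\le30$ for large $U$. Apply (20) to

$$H(x)=[x]\prod_{l\in\{1,2,3\}\cup I}[x-x_l].$$

By (7) and (8), the modulus of the left side is $\gtrsim U\prod_{l\in I}|[x_l]|$, up to $o(1)$. Each nonzero term of the sum on the right is $\lesssim U^{1/10}\log(1+|w_l|)$. By (21), it follows that $\prod_{l\in I}|[x_l]|\lesssim U^{-9/10}\log U$. Therefore

$$\prod_{l\in I}|w_l|\ge\prod_{l\in I}[x_l]^{-4}\gtrsim U^{3.6}/\log^4U .$$

For large $U$ this contradicts (21). The claim follows, and with it Proposition 1(a) under A1.

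### C. Bounded thresholds, assumption A2: correlated components

Under A2 a test step can change all weights at once, so we follow the variances instead. Put $\|H\|_\gamma^2=\sum_l\gamma_lH(x_l)^2$.

**Proposition 8.** *For any sequence of states satisfying (19) under A2, there are products $P_3=\prod_{i\le3}[x-v_i]$ with $\|P_3\|_\gamma=O(1)$. Along subsequences, the $v_i/\delta$ tend to the three distinct roots of some $q_c$. For each $i$, the components with $|[x_l-v_i]|<\delta^{3/2}$ have total variance $\gtrsim a^2$.*

*Proof.* By Carathéodory's theorem, the Toeplitz matrix $S\Gamma S^H$ can be represented using at most $2N$ of the delays, with new variances. This changes neither $D$ nor the norms of the products below.

In this representation, start with $P_0=1$. Let $v_i$ be a delay that maximizes $\gamma_lP_{i-1}(x_l)^2$, and put $P_i=[x-v_i]P_{i-1}$ and $M_i=1+\|P_i\|_\gamma$. Then $\|P_i\|_\gamma\lesssim|[v_{i+1}-v_i]|\,\|P_{i-1}\|_\gamma$. By the Vandermonde formula, the principal minor of $\Gamma S^HS$ on $v_1,\dots,v_m$ is $\gtrsim\prod_{i<m}\|P_i\|_\gamma^2$. Taking the best $m\le5$ and using (19), we obtain

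$$e^{Q/2}M_0M_1M_2M_3M_4\lesssim\delta^{-9}. \tag{22}$$

Put $K=1+\sqrt Q$. Apply (20) to $H$ and to $[x]H$. Cauchy–Schwarz and (8) give

$$a\mathcal N(H)\lesssim K(1+\|H\|_\gamma). \tag{23}$$

In particular, $KM_0\gtrsim\delta^{-4}$ and $KM_1\gtrsim\delta^{-3}$.

We show next that $|\ell(P_2)|\gtrsim\delta^2$. Suppose instead that $\ell(P_2)=o(\delta^2)$. Taylor expansion at $0$ gives $v_1,v_2=O(\delta)$, and then (10) gives $\{v_1,v_2\}/\delta\to\{-b,b\}$. By (8),

$$a\ell(P_2F)=AF(0)+BF'(0)+O(1),\qquad A=o(\delta^{-2}),\quad|B|\asymp\delta^{-1}.$$

Write $s_i=[v_i]$ and $c_i=\cos(v_i/N)$. Then (23) yields

$$\begin{aligned}
KM_2&\gtrsim|A|+|B|,\\
KM_3&\gtrsim|Bs_3|+|Bc_3-As_3|,\\
KM_4&\gtrsim|Bs_3s_4|+|As_3s_4-B(s_3c_4+s_4c_3)| .
\end{aligned}$$

The right side of the second line is either (i) $\gtrsim|B|$, or (ii) $o(|B|)$. In case (ii) we have $|As_3|\asymp|B|$. In both cases $K^2M_2M_3\gtrsim|B|^2$. By (22), $K$ and $M_4$ are bounded, and $M_2M_3\lesssim|B|^2$.

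In case (i), $M_2\asymp M_3\asymp|B|$. Hence $A=O(|B|)$ and $|[v_4-v_3]|\gtrsim1$. The third line gives $s_3s_4\to0$ and $s_3c_4+s_4c_3\to0$. So $v_3,v_4\to0$, a contradiction.

In case (ii), $|Bs_3|\asymp|B|^2/|A|\to\infty$, so $s_4\to0$. Also $|Bc_3-As_3|\lesssim M_3\lesssim|B|^2/|A|\asymp|Bs_3|$. The last term of the third line is then $|Bs_3|(1+o(1))$. This is unbounded, again a contradiction.

Thus $KM_2\gtrsim\delta^{-2}$. By (22), $K$ and $M_3$ are bounded, and $\sum\gamma_l\lesssim a^2$. By (23), $\mathcal N(P_3)\lesssim\delta^4$. As in Section III-A, $\delta^{-3}P_3(\delta X)$ tends to some $q_c$.

Return to the actual components, and let $H=P_3/[x-v_i]$. Since $q_c(\pm b)\ne0$, (10) and (23) give $\|H\|_\gamma^2\gtrsim a^2\delta^4\asymp\delta^{-4}$. The components with $|[x_l-v_i]|\ge\delta^{3/2}$ contribute at most $\delta^{-3}\|P_3\|_\gamma^2=O(\delta^{-3})$. The others have $|H(x_l)|\lesssim\delta^2$, so their total variance is $\gtrsim a^2$. If the root were multiple, they would have $H(x_l)=o(\delta^2)$, contradicting $\sum\gamma_l\lesssim a^2$. ∎

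Attach to each state the number $c=P_3(0)/(b^2\delta^3)$. At the end of the third loop, $|c|\ge c_*-o(1)$.

A step or an acceptance changes the delay and variance of only one component. So at least one of the three groups in Proposition 8 survives unchanged. The new state has $\|P_3\|_\gamma=O(1)$, so its $P_3$ is $O(1/a)=o(\delta^3)$ at some delay of that group. The two limit cubics therefore share a root $X$, and both have the parameter $f(X)$. The same argument compares the limit point of a loop with a sufficiently close iterate.

Thus $c$ changes by $o(1)$ at each transition, and $|c|$ cannot cross the gap between $1$ and $c_*$. A later state with at most three components has exactly one in each group, so all its delays satisfy $|x_l|\ge\delta$. By (∗), the run does not stop there. This completes the proof of Proposition 1. ∎

## V. Conclusion

Extreme value thresholds address the artifacts that IARD fits to noise. We have exhibited artifacts of another kind, which arise from the order in which closely spaced paths are found and occur even without noise. For a flat spectrum, $N\ge N_0$ and loops run to stationary points, no threshold below a constant fraction of the SNR gives the correct order on all three-path channels. Modeling the correlations between the weights does not change this.

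The result concerns the worst case. The middle path is 54 dB weaker than its neighbors, the spacing is of order $(\kappa/\mathrm{SNR})^{1/8}$, and $N_0$ and $\delta_0$ are not explicit. For small thresholds we prove that no run stops with three or fewer components, but not that every run stops. We have not treated finite stopping tolerances or other proposal and delay rules, such as those of [8]. Whether two paths already suffice remains open.
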